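\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\newcommand{\En}{\operatorname{\mathbb E}_n}
\renewcommand{\Pr}{\operatorname{\mathbb P}}
\newcommand{\cN}{\mathcal N}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}

\title{The Sample Complexity of Gaussian Linear Regression\\ under Missing or Corrupted Coordinates}
\author{Claude}
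\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression with standard Gaussian covariates in $\R^d$ when an adversary erases or corrupts an $\eta$-fraction of each coordinate. Diakonikolas, Diakonikolas, Kane, Lee and Pittas found the optimal error given unlimited samples and asked how many samples it takes to reach it. We determine the minimax error up to constant factors for large $d$ and every sample size $n\ge C(d+1/\eta)$, for all $\eta$ outside a constant-factor window around $1/d$.

The answer can exceed the sum of the clean rate and the limiting error. For noiseless labels, $\|\beta\|\le1$ and $\eta\ge C/d$, it is
$\min\{1,\eta\sqrt{d\log(e+1/(n\eta^2))}\}$.
So at $\eta=C/d$, coming within a constant factor of the limiting error takes $\Theta(d^2)$ samples, even with unbounded computation. This holds for corruptions applied independently to each sample, and for erasures or corruptions chosen after inspecting the whole dataset. It fails for erasures applied independently to each sample, however they depend on its values. We also find the minimax error in that model for $\eta\ge C/d$: in the same example, $O(d^{1+\eps})$ samples reach the limit within a factor $O(1/\sqrt\eps)$. Knowing where the bad entries are can therefore save a factor of almost $d$ in sample size. Our matching estimators are not claimed to be computationally efficient.
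\end{abstract}

\section{Introduction}\label{sec:intro}

We study how much data is needed for regression when individual entries of the dataset are missing or wrong. In high dimensions, even a small rate of bad entries can leave no sample intact, so guarantees that rely on a majority of clean samples do not apply. We work in the setting of Diakonikolas, Diakonikolas, Kane, Lee and Pittas \cite{DDKLP}, which builds on the study of mean estimation in \cite{LPRT}.

\begin{definition}[Regression model]\label{def:model}
Fix $b>0$ and $\sigma\ge0$. A clean sample is $(X,y)$ with $y=\beta^\top X+\xi$, where $X\sim\cN(0,I_d)$ and $\xi\sim\cN(0,\sigma^2)$ are independent and $\|\beta\|\le b$. The clean dataset is the $n\times(d+1)$ table whose rows are $n$ independent samples.
\end{definition}

An entry can be altered in two ways. An \emph{erasure} replaces it by the symbol $\perp$. A \emph{corruption} replaces it by an arbitrary real number and leaves no mark. We consider two kinds of adversary. Both know $\beta$ and may randomize.

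\begin{definition}[Adaptive adversary \cite{DDKLP}]\label{def:adaptive}
The adversary sees the whole table and alters at most $\eta n$ entries of each column.
\end{definition}

\begin{definition}[I.i.d.\ adversary]\label{def:iid}
The adversary fixes a randomized rule that reads one row and alters some of its entries. It applies the rule independently to every row. Each of the $d+1$ entries of a random row is altered with probability at most $\eta$.
\end{definition}

I.i.d.\ erasures are the usual missing-not-at-random mechanisms \cite{Rubin}, restricted only by their rate. They are also what the couplings of \cite{DDKLP} produce. In each of the four resulting models, the \emph{minimax error} $R(n)$ is the infimum of the $r$ for which some estimator, given $\eta,\sigma,b$, satisfies $\Pr[\|\hat\beta-\beta\|\le r]\ge0.9$ for every $\beta$ and every adversary.

\paragraph{Unlimited samples} The main result of \cite{DDKLP} is that, for adaptive erasures and corruptions alike, the error for very large $n$ is of order
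\begin{equation}\label{eq:limit}
R_\infty=\begin{cases}
\min\{b,\ \eta\sqrt d\,(\sigma+b)\}&\text{if }\eta\ge C_0/d,\\
\min\{b,\ \eta\sqrt d\,(\sigma+b),\ \eta d\sigma\}&\text{if }\eta\le c_0/d.
\end{cases}
\end{equation}
Throughout, $C_0$ is a sufficiently large and $c_0>0$ a sufficiently small absolute constant.

\paragraph{Finitely many samples} The upper bounds in \cite{DDKLP} use $\mathrm{poly}(d/\eta)$ samples, and the optimal number is left open \cite[Appendix A.6]{DDKLP}. The authors point out that $R_\infty$ can be large compared with $\sigma$, in which case clean data would reach it quickly. The natural guess is $R(n)\asymp\min\{b,\sigma\sqrt{d/n}+R_\infty\}$ for $n\ge C_0d$. The rate has this additive form when whole samples are contaminated \cite{CGR,Gao}. For noiseless labels, it would mean that $O(d)$ samples suffice.
\begin{center}
\emph{How many samples are needed to come within a constant factor of $R_\infty$?}
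\end{center}
Since the order of the limiting error is the same for erasures and corruptions, we also ask:
\begin{center}
\emph{Does knowing the altered locations reduce that number?}
\end{center}
We show that the guess is false and that the first answer can be as large as $d^2$. The second answer is no for adaptive adversaries and yes for i.i.d.\ ones. Further related work is in Appendix~\ref{app:related}.

\subsection{Our Results}

The rates are expressed through
\begin{equation}\label{eq:params}
\rho=\eta\sqrt d\,b,\qquad \lambda=\log\Big(e+\frac1{n\eta^2}\Big),\qquad \Delta=\rho\sqrt\lambda .
\end{equation}
Our first theorem says that the term $\rho$ in \eqref{eq:limit} has to be replaced by $\Delta$.

\begin{theorem}[Finite-sample minimax error]\label{thm:main}
Let $d\ge C_0$, $\eta\in(0,1]$, $n\ge C_0d$ and $\eta n\ge2$. For adaptive erasures, adaptive corruptions and i.i.d.\ corruptions, the following hold.
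\begin{enumerate}[label=(\alph*)]
\item If $\eta\ge C_0/d$, then $R(n)\asymp\min\big\{b,\ \sigma\sqrt{d/n}+\eta\sqrt d\,\sigma+\Delta\big\}$.
\item If $\eta\le c_0/d$, then $R(n)\asymp\min\big\{b,\ \sigma\sqrt{d/n}+\min(\eta d\sigma,\ \eta\sqrt d\,\sigma+\Delta)\big\}$.
\end{enumerate}
\end{theorem}

The conditions on $n$ are mild. With $n\le d/2$ even clean data give error $\Omega(b)$, and with $\eta n<1$ an adaptive adversary cannot act.

The fourth model has a different rate. It involves
\[
N=\frac nd\cdot\frac{\Delta^2}{\Delta^2+\sigma^2},
\]
which is the ratio of $n$ to the number $d+d\sigma^2/\Delta^2$ of clean samples that error $\Delta$ calls for.

\begin{theorem}[I.i.d.\ erasures]\label{thm:iid}
Let $C_0/d\le\eta\le1$ and $n\ge C_0d$. For i.i.d.\ erasures,
\[
R(n)\asymp\min\Big\{b,\ \sigma\sqrt{d/n}+\eta\sqrt d\,(\sigma+b)+\frac{\Delta}{\sqrt{\log(e+N)}}\Big\}.
\]
\end{theorem}

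The new factors in the error are only logarithmic. They decay so slowly in $n$, however, that their effect on the sample complexity is polynomial.

\begin{corollary}[Sample complexity]\label{cor:samples}
There is an absolute constant $C$ such that the following holds. Let $\sigma=0$, $K\ge C$ and $C_0/d\le\eta\le1/(CK\sqrt d)$, so that $R_\infty=\rho$. Up to constant factors, the least $n$ with $R(n)\le KR_\infty$ is
\begin{enumerate}[label=(\alph*)]
\item $d+e^{-\Theta(K^2)}\eta^{-2}$ in the three models of Theorem~\ref{thm:main};
\item $d\,(d\eta^2)^{-\Theta(1/K^2)}$ for i.i.d.\ erasures.
\end{enumerate}
\end{corollary}

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Adversary}&\textbf{Order of $R(n)/R_\infty$}&\textbf{Samples for error $KR_\infty$}\\
\midrule
\begin{tabular}{@{}l@{}}Adaptive erasures\\Adaptive or i.i.d.\ corruptions\end{tabular}
&$\sqrt{\log(e+1/(n\eta^2))}$&$d+e^{-\Theta(K^2)}d^2$\\
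\midrule
I.i.d.\ erasures&$\sqrt{\log(1/(d\eta^2))/\log(n/d)}$&$d^{\,1+\Theta(1/K^2)}$\\
\bottomrule
\end{tabular}
\caption{Noiseless labels. The middle column assumes $\eta\ge C_0/d$ and $C_0d\le n\le\eta^{-2}$. The last column is Corollary~\ref{cor:samples} at $\eta=C_0/d$.}
\end{table}

Erasures and corruptions can be separated for adaptive adversaries as well, if the estimator may return several candidates.

\begin{theorem}[Lists of candidates]\label{thm:list}
Let $\sigma=0$, $\eta\ge C_0/d$ and $C_0d\le n\le c_0/\eta^2$, and let the adversary be adaptive.
\begin{enumerate}[label=(\alph*)]
\item Under erasures, one can output at most $(n/d)^{1/8}$ vectors such that, with probability at least $0.9$, one of them is within $O\big(\rho\sqrt{1+\lambda/\log(n/d)}\big)$ of $\beta$.
\item Under corruptions, for every procedure that outputs at most $e^{c_0d}$ vectors there are $\beta$ and an adversary such that, with probability at least $0.9$, none of them is within $c_0\rho\sqrt\lambda$ of $\beta$.
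\end{enumerate}
\end{theorem}

\paragraph{Small Noise Does Not Save Samples} When $\sigma\asymp b$, ordinary sampling error already forces $n\gtrsim\eta^{-2}$ in the range of Corollary~\ref{cor:samples}. The corollary shows that the requirement persists at $\sigma=0$, where $d$ clean samples determine $\beta$ exactly.

\paragraph{The Value of Knowing the Locations} Take $\sigma=0$, $\eta=C_0/d$ and $n=d^{1+\eps}$, with $\eps\in(0,1)$ fixed and $d\to\infty$. Under i.i.d.\ erasures, error $O(R_\infty/\sqrt\eps)$ is achievable. Under adaptive erasures it is not, but a list of $d^{\eps/8}$ candidates achieves it. Under adaptive corruptions it requires a list of size $e^{\Omega(d)}$.

\paragraph{Scope} Our lower bounds never alter a label. They also hold under the convention $\|\beta\|=b$ of \cite{DDKLP}, because each hard family consists of vectors of equal norm and leaves a coordinate unused, which can carry the remaining norm. The upper bounds serve to show that the lower bounds are tight, and we do not bound their running time.

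\subsection{Overview of Techniques}

The lower bounds of \cite{DDKLP} make two regressors exactly indistinguishable. An argument of that kind applies equally to all large $n$, so it cannot give more than $R_\infty$. We instead make $e^{\Omega(d)}$ regressors approximately indistinguishable. Fano's inequality then lets each row reveal about $d/n$ nats, and the adversary uses this allowance to make larger changes.

\paragraph{Corruptions} Let $y=\delta^\top U+\sum_jV_j$, where $U$ and $V$ are blocks of covariates and $\delta$ is unknown. The adversary spreads the number $\delta^\top U$ over about $\eta d$ random entries of $V$, adding at most $L$ to each. The row now fits $\delta=0$ exactly, and $\|\delta\|$ can be of order $\eta dL$. The only remaining evidence is a sparse shift of a Gaussian vector. By the standard calculation from sparse signal detection \cite{Ingster,Baraud}, it reveals about $d\eta^2e^{L^2}$ nats. So we can take $L^2\asymp\lambda$.

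\paragraph{Adaptive erasures} The erasing adversary simulates the corrupting one. It then draws a second clean dataset from the posterior distribution given the corrupted table, and erases every entry where the two clean datasets differ. This is a Bayesian form of the coding-theory principle that one error costs as much as two erasures. It needs access to the whole table.

\paragraph{I.i.d.\ erasures} The corrupting adversary alters more entries in the rows where $|\delta^\top U|$ is large. With erasures, the estimator can see which rows these are. Using Sudakov's inequality, we show that one erasure pattern cannot protect many well-separated candidates. A short list remains, and independent rows select from it. For the matching lower bound, the adversary erases the same number of entries in each row, chosen with exponential weights. This hides $\delta^\top U$ up to its nearest point in a coarse grid.

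\subsection{Preliminaries}\label{sec:prelim}

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and logarithms are natural. We always assume $d\ge C_0$. We write $\En$ for the average over the $n$ rows and $v_S$ for the restriction of $v$ to a set $S$ of coordinates. When $\sigma=0$, we read $\min(1,x/\sigma)$ as $1$. From $\lambda\le1+1/(n\eta^2)$ we get
\begin{equation}\label{eq:lambda}
\Delta/b=\eta\sqrt{d\lambda}\le\eta\sqrt d+\sqrt{d/n}.
\end{equation}
For $g\sim\cN(0,1)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:omega}
\omega_L^2:=\E[g^2\1(|g|>L)]\le3e^{-L^2/4}.
\end{equation}

\begin{fact}[Reflection coupling]\label{fact:reflect}
Let $u\in\R$ and $z\sim\cN(0,1)$. Given $z$, put $z'=u-z$ with probability $\pi(z)=(1-e^{uz-u^2/2})_+$, and $z'=z$ otherwise. Then $z'\sim\cN(u,1)$, $\Pr[z'\ne z]\le|u|$ and $\E|z'-z|=|u|$.
\end{fact}

\paragraph{The hard family} In Sections~\ref{sec:warmup}--\ref{sec:iidlower} we rescale the labels so that $b=\sqrt d$. Then $\Delta=\eta d\sqrt\lambda$. Let $p=\lfloor d/4\rfloor$. By the Varshamov--Gilbert bound there is a set $\mathcal V$ of at least $e^{p/8}$ unit vectors in $\R^p$ with pairwise distances at least $1$. For $0<r\le b/2$ and $p'\le2p$, the \emph{hard family of radius $r$} consists of the regressors $\beta_\delta=(\delta,\1_{p'},0)$ with $\delta\in r\mathcal V$. They have norm at most $b$. Writing $U\in\R^p$ and $V\in\R^{p'}$ for the first two blocks of $X$, we have
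\[
y=t+\sum_jV_j+\xi,\qquad t:=\delta^\top U\sim\cN(0,r^2).
\]
The other covariates are independent of these variables and are never altered, so we omit them.

\begin{fact}[Fano's inequality for lists]\label{fact:fano}
Let $\delta$ be uniform on $r\mathcal V$, and let $Q_\delta$ be the law of the observed table. Suppose that $\DKL(Q_\delta\|Q)\le p/400$ for some $Q$ and all $\delta$. Then a list of at most $e^{p/16}$ vectors, computed from the table with or without randomization, has a member within $r/3$ of $\beta_\delta$ with probability at most $0.05$.
\end{fact}

Indeed, each vector is within $r/3$ of at most one $\beta_\delta$. If the table were drawn from $Q$, the success probability would thus be at most $e^{-p/16}$. By data processing, the true success probability is at most $(p/400+\log2)/(p/16)\le0.05$.

For clean data and $Q$ the model with $\delta=0$, the divergence is $nr^2/(2\sigma^2)$. This gives the familiar bound
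\begin{equation}\label{eq:clean}
R(n)\gtrsim\min\{b,\sigma\sqrt{d/n}\}
\end{equation}
in all four models. We also use the lower bound of \cite{DDKLP} in the following form. Appendix~\ref{app:limit} derives this form from their coupling lemma.

\begin{fact}[\cite{DDKLP}]\label{fact:limit}
In both regimes of \eqref{eq:limit}, $R(n)\gtrsim R_\infty$. This holds for every $n$ in the i.i.d.\ models, and whenever $\eta n\ge6\log(10d)$ in the adaptive models.
\end{fact}

\section{Warm-up: Hiding the Signal in a Sparse Shift}\label{sec:warmup}

Let $c_1\le e^{-2}$ be a sufficiently small positive constant, chosen before $C_0$ and $c_0$. Our new lower bounds concern the range
\begin{equation}\label{eq:range}
1/d\le n\eta^2\le c_1 .
\end{equation}
In Sections~\ref{sec:warmup}--\ref{sec:iidlower} we assume \eqref{eq:range} and set
\[
L^2=\tfrac12\log\frac1{n\eta^2},\qquad \eps=\frac{e^{L^2}}p .
\]
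Then $1\le L^2\le\lambda\le3L^2$ and $\eps\le\sqrt d/p\le1/32$. Moreover,
\begin{equation}\label{eq:allowance}
n\eps(\eta p)^2=p\sqrt{n\eta^2}\le\sqrt{c_1}\,p .
\end{equation}

For $J\in\R$, let $k(J)=\lceil|J|/L\rceil$. To \emph{spread} $J$ over a vector in $\R^p$ means to choose a uniformly random set of $\min(k(J),p)$ coordinates and add an equal share of $J$ to each. Let $M_J$ be the law obtained by spreading $J$ over a standard Gaussian vector. In particular, $M_0=\cN(0,I_p)$. The next lemma is the usual second-moment bound for sparse alternatives \cite{Ingster,Baraud}.

\begin{lemma}[Sparse shifts]\label{lem:spread}
$1+\chi^2(M_J\|M_0)\le\exp(\eps\,k(J)^2)$.
\end{lemma}

\begin{proof}
Write $k=k(J)$. The left side equals $\E e^{w^\top w'}$, where $w,w'$ are independent copies of the added vector. Let $S,S'$ be their supports. If $k\le p$, then $w^\top w'\le L^2|S\cap S'|$. Comparing sampling without and with replacement \cite[Theorem 4]{Hoeffding} gives
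\[
\E e^{L^2|S\cap S'|}\le\Big(1+\frac kp\big(e^{L^2}-1\big)\Big)^k\le e^{\eps k^2}.
\]
If $k>p$, then $w^\top w'=J^2/p\le k^2L^2/p\le\eps k^2$.
\end{proof}

This already gives the main lower bound for i.i.d.\ corruptions when $\eta\ge C_0/d$. Take $p'=p$ and $r=c_1\min(b,\Delta)$. In each row, spread $t$ over $V$ to obtain $V'$. Since $(\E k(t)^2)^{1/2}\le1+r/L\le\eta p$, each entry is altered with probability at most $\eta$. The label satisfies $y=\sum_jV'_j+\xi$. Condition on $U$ and use $\DKL\le\log(1+\chi^2)$: the observed row has divergence at most $\eps\E k(t)^2\le\eps(\eta p)^2$ from a clean row with $\delta=0$. By \eqref{eq:allowance} and Fact~\ref{fact:fano}, $R(n)\ge r/3$.

\section{The General Construction}\label{sec:general}

We extend the warm-up to small $\eta$, then to the exact budgets of Definition~\ref{def:adaptive}, and finally to erasures. When $\eta d$ is small, most rows have to stay untouched. In those rows we let the label noise account for $t$.

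\begin{lemma}[Absorbing a shift]\label{lem:absorb}
Fix $t\in\R$ and let $\kappa(t)=\min(1,|t|/\sigma)+|t|/L$. There is a joint law of $(\xi,J)$ with $\xi\sim\cN(0,\sigma^2)$ and the following property. If $\xi'=\xi+t-J$, and $V'\sim M_J$ conditionally on $(\xi,J)$, then
\[
\E k(J)\lesssim\kappa(t),\qquad
\DKL\big(\mathrm{Law}(V',\xi')\,\big\|\,M_0\otimes\cN(0,\sigma^2)\big)\lesssim\eps\,\kappa(t)^2 .
\]
\end{lemma}

\begin{proof}
Let $h=\min(\sigma,L)$. If $|t|\ge h$, then $\kappa(t)\ge1$. Take $J=t$. Then $\xi'=\xi$ and $k(J)\le2\kappa(t)$, so Lemma~\ref{lem:spread} gives the claim.

Suppose $|t|<h$, and put $u=t/h$. Then $|u|\le\min(1,\kappa(t))$. Take $(z,z')$ from Fact~\ref{fact:reflect} and an independent $\xi_0\sim\cN(0,\sigma^2-h^2)$. Set
\[
\xi=hz'-t+\xi_0,\qquad J=h(z'-z).
\]
Both $\xi$ and $\xi'=hz+\xi_0$ have law $\cN(0,\sigma^2)$. Given $(z,\xi_0)$, the variable $J$ equals $J_z=h(u-2z)$ with probability $\pi(z)\le|u|(|z|+1)$, and is zero otherwise. Since $h\le L$, we have $k(J_z)\le2(|z|+1)$. Hence $\E k(J)\lesssim|u|$.

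Given $(z,\xi_0)$, the law of $V'$ is $(1-\pi(z))M_0+\pi(z)M_{J_z}$. Its KL divergence from $M_0$ is at most its $\chi^2$ divergence, which is
\[
\pi(z)^2\chi^2(M_{J_z}\|M_0)\le4\eps u^2(|z|+1)^4e^{4\eps(|z|+1)^2}.
\]
Here we used Lemma~\ref{lem:spread} and $e^x-1\le xe^x$. As $\eps\le1/32$, the exponent is at most $(z^2+1)/4$, so the expectation over $z$ is $O(\eps u^2)$. The chain rule and data processing finish the proof.
\end{proof}

\begin{proposition}[Corruptions]\label{prop:corrupt}
Assume \eqref{eq:range} and $\eta n\ge2$. Let
\[
r=\begin{cases}c_1\min(b,\Delta)&\text{if }\eta\ge C_0/d,\\ c_1\min(b,\Delta,\eta d\sigma)&\text{otherwise,}\end{cases}
\]
and suppose $r>0$. Draw $\beta$ uniformly from the hard family of radius $r$ with $p'=2p$. There are an i.i.d.\ corrupting adversary, and an adaptive one that alters at most $\eta n/2$ entries per column, with the following property. Every list of at most $e^{p/16}$ vectors computed from the observed table has a member within $r/3$ of $\beta$ with probability at most $0.1$.
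\end{proposition}

\begin{proof}
Let $A$ be a set of $p$ of the $2p$ columns of $V$. The \emph{rule on $A$} acts on a row as follows. It computes $t$ and $\xi$, draws $J$ from its conditional law given $\xi$ in Lemma~\ref{lem:absorb}, and spreads $J$ over $V_A$. The new block $V'$ satisfies
\[
y=\sum_jV_j'+\xi'.
\]
The observed row is therefore a function of $(U,V',\xi')$ that does not depend on $\delta$. Applied to $(U,V,\xi)$, the same function produces a clean row of the model with $\delta=0$. Call the law of that row $P_0$.

By the choice of $r$,
\[
(\E\kappa(t)^2)^{1/2}\le\min(1,r/\sigma)+r/L\lesssim(c_1+1/C_0)\,\eta p.
\]
Apply Lemma~\ref{lem:absorb} conditionally on $U$. For $c_1$ small and $C_0$ large, we get
\begin{equation}\label{eq:row}
\E k(J)\le\eta p/80,\qquad \DKL(\text{observed row}\,\|\,P_0)\le\eps(\eta p)^2
\end{equation}
for every $A$ and $\delta$.

The i.i.d.\ adversary uses one fixed $A$. It alters each entry with probability at most $\E k(J)/p\le\eta$. By \eqref{eq:allowance}, the table has divergence at most $p/400$ from $P_0^{\otimes n}$, and Fact~\ref{fact:fano} applies.

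For the adaptive adversary, first consider the following process. Go through the rows in order. In each row, use the rule on the $p$ columns of $V$ that have been altered least often so far. This set is determined by the earlier rows and the randomness used on them. Conditionally on the earlier \emph{observed} rows, the next observed row is thus a mixture, over $A$, of the laws in \eqref{eq:row}. By convexity and the chain rule, the table again has divergence at most $p/400$ from $P_0^{\otimes n}$.

Let $k_{\rm tot}$ be the total number of alterations, and let $B=\lfloor\eta n/2\rfloor\ge\eta n/4$. Whenever a column is selected, $p$ other columns have been altered at least as often. Hence no column is altered more than $\lfloor k_{\rm tot}/p\rfloor+1$ times, which is at most $B$ if $k_{\rm tot}<pB$. By \eqref{eq:row} and Markov's inequality, $\Pr[k_{\rm tot}\ge pB]\le0.05$. The adversary outputs the result of the process if $k_{\rm tot}<pB$, and the clean table otherwise. This adds at most $0.05$ to the bound of Fact~\ref{fact:fano}.
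\end{proof}

\begin{proposition}[Adaptive erasures]\label{prop:erase}
Under the assumptions of Proposition~\ref{prop:corrupt}, $R(n)\ge r/3$ for adaptive erasures.
\end{proposition}

\begin{proof}
Draw $\beta$ from the hard family. Let $\mathbf Z$ be the clean table and $\mathbf T$ the output of the adaptive adversary of Proposition~\ref{prop:corrupt}. Given $\mathbf T$, let $(\beta',\mathbf Z')$ be a conditionally independent copy of $(\beta,\mathbf Z)$. Almost surely, each of $\mathbf Z$ and $\mathbf Z'$ differs from $\mathbf T$ in at most $\eta n/2$ entries per column. Let $\tilde{\mathbf Z}$ be $\mathbf Z$ with every entry on which it disagrees with $\mathbf Z'$ erased. An adversary who knows $(\beta,\mathbf Z)$ can generate $\tilde{\mathbf Z}$, and doing so respects Definition~\ref{def:adaptive}.

The vector $\beta'$ is a randomized estimate computed from $\mathbf T$, so $\Pr[\beta'=\beta]\le0.1$. If $\beta'\neq\beta$, then $\|\beta'-\beta\|\ge r$. Exchanging the two copies preserves their joint law and leaves $\tilde{\mathbf Z}$ unchanged. Every estimator $\hat\beta(\tilde{\mathbf Z})$ therefore satisfies
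\[
2\Pr[\|\hat\beta-\beta\|\le r/3]=\Pr[\|\hat\beta-\beta\|\le r/3]+\Pr[\|\hat\beta-\beta'\|\le r/3]\le1.1.\qedhere
\]
\end{proof}

\section{The Construction for I.i.d.\ Erasures}\label{sec:iidlower}

An erasing adversary cannot shift an entry. It can, however, select an entry that looks as if it had been shifted.

\begin{lemma}[Exponentially weighted erasure]\label{lem:softmax}
Let $\mu\in\R$. Under $P_\mu$, draw $V\sim\cN(0,I_\ell)$ and then an index $j\in[\ell]$ with probability proportional to $e^{\mu V_j}$. Under $P_\mu^*$, draw $j$ uniformly and then $V\sim\cN(\mu e_j,I_\ell)$. Then $j$ is uniform under $P_\mu$, and $\DKL(P_\mu\|P^*_\mu)\le e^{2\mu^2}/\ell$.
\end{lemma}

\begin{proof}
Uniformity follows by symmetry. Let $Y_j=e^{\mu V_j-\mu^2/2}$, and let $\bar Y$ be the average of $Y_1,\dots,Y_\ell$. With respect to the product of Gaussian measure and counting measure, the two laws have densities $Y_j/(\ell\bar Y)$ and $Y_j/\ell$. For standard Gaussian $V$ we have $\E Y_j=1$ and $\E Y_j^2=\E Y_j^{-1}=e^{\mu^2}$. Thus
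\[
\DKL(P_\mu\|P_\mu^*)=\E\log\frac1{\bar Y}\le\E\frac1{\bar Y}-1=\E\frac{(\bar Y-1)^2}{\bar Y}\le\E\frac{(\bar Y-1)^2}{Y_1}.
\]
The last step uses $1/\bar Y\le\ell^{-1}\sum_j1/Y_j$ and symmetry. Expand the square. The cross terms vanish by independence, and what remains is
$\ell^{-2}(e^{\mu^2}-1)\big(1+(\ell-1)e^{\mu^2}\big)\le e^{2\mu^2}/\ell$.
\end{proof}

\begin{proposition}\label{prop:iidlower}
If $\eta\ge C_0/d$ and $C_0d\le n\le c_1/\eta^2$, then $R(n)\gtrsim\Delta/\sqrt{\log(e+N)}$ for i.i.d.\ erasures.
\end{proposition}

\begin{proof}
The assumptions imply \eqref{eq:range}. Let $\ell=\lceil1/\eta\rceil$ and $k=\lfloor p/\ell\rfloor$, so that $\eta p/4\le k\le\eta p$. Then $kL\asymp\Delta$ and $kL\le\Delta$. Put $T=C_1\sqrt{\log(e+N)}$ for a large constant $C_1\ge4$. We use the hard family with $p'=k\ell$ and $r=kL/T$. By \eqref{eq:lambda}, $r\le b/2$.

\emph{The rule.} Split $V$ into $k$ blocks of length $\ell$. Let $q$ be the integer nearest to $t/(kL)$, and write
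\[
t=k(Lq-\mu),\qquad|\mu|\le L/2.
\]
In each block erase one entry, chosen as under $P_\mu$. Every entry of $V$ is erased with probability $1/\ell\le\eta$.

\emph{Reference laws.} For an integer $i$, define a law $Q^{(i)}$ of an observed row as follows. The covariates are standard Gaussian, one uniformly random entry of each block is erased, and
\[
y=kLi+\sum_{j\text{ visible}}V_j+\sqrt k\,g+\xi
\]
with an independent $g\sim\cN(0,1)$. These laws do not depend on $\delta$.

Condition on $U$. If every block followed $P_\mu^*$ instead of $P_\mu$, the erased entries would sum to $k\mu+\sqrt k\,g$. The observed row would then have exactly the conditional law $Q^{(q)}(\cdot\mid U)$. By Lemma~\ref{lem:softmax}, this replacement costs divergence at most
\[
\alpha:=ke^{L^2}/\ell\le\eps(\eta p)^2.
\]

It remains to pay for the dependence on $q$. We have $q=0$ if $|t/r|<T/2$, and $|q|\le2|t/r|/T$ always. So \eqref{eq:omega} gives
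\[
\E|q|\le\E q^2\le\varsigma:=e^{-T^2/16}.
\]

Suppose first that $\sigma\ge\Delta$. In the comparison law, also give $\xi$ the mean $-kLq$. The observed row then has law $Q^{(0)}$. By the chain rule and data processing,
\[
\DKL(\text{observed row}\,\|\,Q^{(0)})\le\alpha+\frac{(kL)^2\E q^2}{2\sigma^2}\le\alpha+\frac{\Delta^2}{\sigma^2}\,\varsigma.
\]

Now suppose that $\sigma<\Delta$. Let $Q=\sum_i\nu(i)Q^{(i)}$, where $\nu(i)=\frac{1-\varsigma}{1+\varsigma}\varsigma^{|i|}$. Since $Q(\cdot\mid U)\ge\nu(q)Q^{(q)}(\cdot\mid U)$,
\[
\DKL(\text{observed row}\,\|\,Q)\le\alpha+\E\log\frac1{\nu(q)}\le\alpha+\log\frac{1+\varsigma}{1-\varsigma}+\varsigma\log\frac1\varsigma\le\alpha+O(\sqrt\varsigma).
\]

We have $n\min(1,\Delta^2/\sigma^2)\le2dN$. In both cases, \eqref{eq:allowance} therefore bounds the divergence of the whole table by $\sqrt{c_1}\,p+O(dNe^{-T^2/32})$. This is at most $p/400$ for $c_1$ small and $C_1$ large. Fact~\ref{fact:fano} gives $R(n)\ge r/3$.
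\end{proof}

\section{Matching Upper Bounds}\label{sec:upper}

In this section $b$ is again arbitrary, $n\ge C_0d/3$ and $\eta n\ge1$. The letter $L\in[4,\infty]$ now denotes a truncation level.

Let $\phi$ and $\psi$ be the functions that clip a real number to $[-1,1]$ and to $[0,1]$, respectively. A \emph{ramp} is $\psi$ composed with an affine function.

\begin{fact}[Uniform convergence]\label{fact:vc}
For $n$ i.i.d.\ points in $\R^{d+1}$, with probability at least $0.99$, every product $f$ of at most $m$ ramps satisfies $|\En f-\E f|\lesssim m\sqrt{d/n}$. The same holds if up to two factors use $\phi$ in place of $\psi$.
\end{fact}

Indeed, $\psi(x)=\int_0^1\1(x>u)\,du$, so $f$ is an average of indicators of intersections of $m$ halfspaces. These sets have VC dimension $O(dm\log(2m))$ \cite{BEHW}, and the VC uniform law \cite[Section 8.3]{Vershynin} applies. For the last sentence, use $\phi(x)=2\psi((x+1)/2)-1$.

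\paragraph{Budgets} Let $\hat\eta_j$ be the fraction of column $j\in[d+1]$ that is altered. In a given row, let $S\subseteq[d]$ be the set of altered covariates. The event
$\mathcal B=\{\sum_j\hat\eta_j^2\le400\eta^2d\}$
always holds for adaptive adversaries. For i.i.d.\ adversaries, $\E\hat\eta_j^2\le\eta^2+\eta/n\le2\eta^2$, so $\Pr[\mathcal B]\ge0.99$. On $\mathcal B$, Cauchy--Schwarz gives
\begin{equation}\label{eq:budget}
\En\|v_S\|_1\le20\eta\sqrt d\,\|v\|\ \text{ for all }v,\qquad\hat\eta_{d+1}\le20\eta\sqrt d,\qquad\sum_j\hat\eta_j\le30\eta d.
\end{equation}

\paragraph{Truncation} Let $W_j=X_j\1(|X_j|\le L)$. Replace every $\perp$ in the observed row by $0$, and call the resulting label $\tilde y$. Apply the same truncation to the observed covariates to get $\tilde W$. Then $W-\tilde W$ is supported on $S$ and has entries of size at most $2L$. The effective noise is
\[
\zeta=y-\beta^\top W=\beta^\top(X-W)+\xi .
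\]
It satisfies $\E\zeta^2\le\sigma^2+\omega_L^2b^2$. It is also symmetric conditionally on $W$, because flipping the signs of $\xi$ and of all discarded entries preserves the joint law and fixes $W$. This is why we set large entries to zero instead of clipping them.

We always use a scale $\tau>0$ with $\tau\ge20(\sigma+\omega_Lb)$, so that $\Pr[|\zeta|>\tau/2]\le0.01$. Put
\[
D(u)=\tfrac12\Big[\phi\Big(\frac{\zeta+u}\tau\Big)-\phi\Big(\frac{\zeta-u}\tau\Big)\Big].
\]
Then $uD(u)\ge0$ always, and $|D(u)|\ge\min(|u|/\tau,1/2)$ when $|\zeta|\le\tau/2$. By conditional symmetry, every bounded $f$ satisfies
\begin{equation}\label{eq:symm}
H(\theta,f):=\E\Big[f(W)\,\phi\Big(\frac{y-\theta^\top W}\tau\Big)\Big]=\E\big[f(W)\,D\big((\beta-\theta)^\top W\big)\big].
\end{equation}
In particular, $H(\beta,f)=0$.

\subsection{An Estimator for All Four Models}

We use a smoothed form of regression depth \cite{RH,Gao}. For $\|v\|=1$, let
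\[
G(\theta,v)=\E\Big[\phi(v^\top W)\,\phi\Big(\frac{y-\theta^\top W}\tau\Big)\Big].
\]
Let $G_n$ be the corresponding average over the clean rows $(W,y)$, and $\tilde G$ the average over the observed rows $(\tilde W,\tilde y)$. The function $\phi$ is bounded by $1$ and is $1$-Lipschitz. On $\mathcal B$, \eqref{eq:budget} therefore gives
\begin{equation}\label{eq:perturb}
|\tilde G(\theta,v)-G_n(\theta,v)|\lesssim\min\big\{L\eta\sqrt d\,(1+b/\tau),\ \eta d\big\}\qquad\text{for all }\|\theta\|\le b,\ \|v\|=1.
\end{equation}

\begin{lemma}\label{lem:population}
For every unit vector $v$, the function $G(\cdot,v)$ is $(1/\tau)$-Lipschitz and vanishes at $\beta$. Moreover, $G(\beta-uv,v)\ge\frac1{400}\min(1,u/\tau)$ for all $u\ge0$.
\end{lemma}

\begin{proof}
The first sentence follows from $\E WW^\top\preceq I$ and \eqref{eq:symm}. Let $Z=v^\top W$. The coordinates of $W$ are independent and symmetric, so $\E Z^2=1-\omega_L^2\ge1/2$ and $\E Z^4\le3$. The Paley--Zygmund inequality gives $\Pr[|Z|\ge1/2]\ge1/48$. By \eqref{eq:symm}, $G(\beta-uv,v)=\E[\phi(Z)D(uZ)]$. The integrand is nonnegative. It is at least $\frac14\min(1,u/\tau)$ when $|Z|\ge1/2$ and $|\zeta|\le\tau/2$, which happens with probability at least $1/48-1/100>1/100$.
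\end{proof}

\begin{proposition}\label{prop:upper}
In each of the four models, there is an estimator with error $O(\sigma\sqrt{d/n}+\eta\sqrt d\,\sigma+\Delta)$ with probability at least $0.98$. If $\eta\le c_0/d$, there is also one with error $O(\sigma\sqrt{d/n}+\eta d\sigma)$ with the same probability. For $\sigma=0$, the latter means that the error can be made arbitrarily small.
\end{proposition}

\begin{proof}
Let $\hat\beta$ minimize $\max_{\|v\|=1}\tilde G(\theta,v)$ over $\|\theta\|\le b$. Let $\gamma$ be the supremum of $|\tilde G-G|$ over these $\theta$ and $v$. Comparing with $\theta=\beta$ gives $\max_vG(\hat\beta,v)\le2\gamma$. By Lemma~\ref{lem:population},
\[
\gamma<1/800\quad\Longrightarrow\quad\|\hat\beta-\beta\|\le800\gamma\tau.
\]
We work on $\mathcal B$ and on the event of Fact~\ref{fact:vc}.

For the first claim, we may assume that $\eta\sqrt d$ is below a small constant. Otherwise the zero vector already has error at most $b\lesssim\Delta$. Take $L=4\sqrt\lambda$ and $\tau=20(\sigma+\omega_Lb)+C_2\Delta$. By \eqref{eq:perturb} and \eqref{eq:lambda},
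\[
\gamma\lesssim\sqrt{d/n}+\eta\sqrt d+\Delta/\tau,
\]
which is below $1/800$ when $C_2$ and $C_0$ are large. By \eqref{eq:omega}, $\omega_L\le2e^{-2\lambda}\le2\min(1,\eta\sqrt n)$. Hence $\omega_Lb(\sqrt{d/n}+\eta\sqrt d)\le4\rho$, and so $\gamma\tau\lesssim\sigma(\sqrt{d/n}+\eta\sqrt d)+\Delta$.

For the second claim take $L=\infty$ and $\tau=20\sigma$, or any $\tau>0$ if $\sigma=0$. The second bound in \eqref{eq:perturb} gives $\gamma\lesssim\sqrt{d/n}+\eta d$, which is again below $1/800$.
\end{proof}

\subsection{Erasures Leave a Short List}

\begin{lemma}[Short lists]\label{lem:list}
There is an absolute constant $N_0$ such that the following holds if $n\eta^2\le1$ and $N\ge N_0$. Under adaptive or i.i.d.\ erasures, one can output at most $N^{1/8}$ vectors of norm at most $b$ such that, with probability at least $0.96$, one of them is within $O(\rho\sqrt{1+\lambda/\log N})$ of $\beta$.
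\end{lemma}

\begin{proof}
We choose large constants $C_3,C_4,C_5$ and then take $N_0$ large in terms of them. Set
\[
m=\lfloor N^{1/8}\rfloor,\qquad L=4\sqrt{\lambda+\log N},\qquad s=C_3L\rho,\qquad\tau=20(\sigma+\omega_Lb)+2s,
\]
and let $\vartheta=\sqrt{d/n}+L\eta\sqrt d$.

By \eqref{eq:omega}, $\omega_L\le2\eta\sqrt n/N^2$. The definition of $N$ gives $\sqrt{d/n}\le N^{-1/2}$ and $\sigma\sqrt{d/n}\le\Delta N^{-1/2}$. Together these show that $\tau\sqrt{d/n}\lesssim sN^{-1/2}$. Also $\vartheta\lesssim\sqrt{(d/n)\log N}$, by \eqref{eq:lambda} and $n\eta^2\le1$. Therefore
\begin{equation}\label{eq:small}
m^2\vartheta\tau\lesssim s\,N^{-1/4}\sqrt{\log N}.
\end{equation}

Proposition~\ref{prop:upper} provides $\theta_0$ with error $O(\Delta)$, so $\|\theta_0-\beta\|\le s/2$ for large $C_3$. We work on this event, on $\mathcal B$, and on the event of Fact~\ref{fact:vc} for $m+1$ factors and the points $(W,y)$. All three hold with probability at least $0.96$.

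\emph{A one-sided residual.} The set $S$ is visible, so in each row we can compute
\[
z_\theta=\tilde y-\theta^\top\tilde W-L\|\theta_S\|_1.
\]
If the label is not erased, then $\tilde y-\theta^\top\tilde W=y-\theta^\top W+\theta_S^\top W_S$. Hence
\begin{equation}\label{eq:onesided}
y-\theta^\top W-2L\|\theta_S\|_1\le z_\theta\le y-\theta^\top W .
\end{equation}
Let $\mathcal F$ consist of the products of at most $m$ functions $w\mapsto\psi(v^\top w+c)$ with $\|v\|\le1$ and $c\in\R$. Define $\tilde H(\theta,f)=\En[f(\tilde W)\phi(z_\theta/\tau)]$.

By \eqref{eq:budget}, replacing $f(\tilde W)$ by $f(W)$ changes $\tilde H$ by $O(mL\eta\sqrt d)$, and restoring the erased labels changes it by $O(\eta\sqrt d)$. Next apply \eqref{eq:onesided}, using that $f\ge0$ and that $\phi$ is nondecreasing and $1$-Lipschitz. Finally apply Fact~\ref{fact:vc}. With $\gamma=C_4m\vartheta$, we obtain for all $\theta$ and all $f\in\mathcal F$
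\begin{equation}\label{eq:sandwich}
H(\theta,f)-\gamma-\frac{2L}\tau\En\big[f(W)\|\theta_S\|_1\big]\le\tilde H(\theta,f)\le H(\theta,f)+\gamma .
\end{equation}
Thus $\beta$ lies in the following set, which depends only on the observed data:
\[
\mathcal K=\big\{\theta:\ \|\theta-\theta_0\|\le s/2\ \text{ and }\ \tilde H(\theta,f)\le\gamma\text{ for all }f\in\mathcal F\big\}.
\]

\emph{The set $\mathcal K$ has no large packing.} Let $r=C_5s/\sqrt{\log m}$. Suppose that $\theta_1,\dots,\theta_m\in\mathcal K$ have pairwise distances greater than $r$. Put $\delta_l=\beta-\theta_l$, so that $\|\delta_l\|\le s$, and define
\[
\psi_l(w)=\psi(\delta_l^\top w/s-1),\qquad f_l=\psi_l\prod_{j<l}(1-\psi_j).
\]
Since $1-\psi(x)=\psi(1-x)$, each $f_l$ belongs to $\mathcal F$. Moreover, $\sum_lf_l=1-\prod_l(1-\psi_l)\le1$. So when we sum \eqref{eq:sandwich} over $l$, the erased weight $\|\beta_S\|_1$ is counted only once:
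\begin{align*}
\tau\sum_lH(\theta_l,f_l)&\le2m\gamma\tau+2L\Big(\En\|\beta_S\|_1+\sum_l\En\|(\delta_l)_S\|_1\Big)\\
&\le2C_4m^2\vartheta\tau+40L\rho+40m\vartheta s\ \le\ s/5 .
\end{align*}
The last step uses $C_3\ge400$, $s\le\tau$, \eqref{eq:small} and $N\ge N_0$.

We now bound the same sum from below. This is a statement about the population, so we treat the $\delta_l$ as fixed and $(X,y)$ as a fresh sample. Sudakov's inequality \cite[Section 7.4]{Vershynin} states that $\E\max_l\delta_l^\top X\gtrsim r\sqrt{\log m}$ for $r$-separated vectors. Hence this expectation is at least $6s$ for large $C_5$. The maximum is an $s$-Lipschitz function of $X$, so its variance is at most $s^2$ by the Gaussian Poincar\'e inequality. It is therefore at least $3s$ with probability at least $8/9$. Also $\Pr[|\delta_l^\top(X-W)|>s]\le\omega_L^2$ for each $l$. The event
\[
\Big\{\max_l\delta_l^\top W\ge2s,\ \ |\zeta|\le\tau/2\Big\}
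\]
thus has probability at least $8/9-m\omega_L^2-0.01\ge1/2$. On this event $\sum_lf_l(W)=1$. Whenever $f_l(W)>0$ we have $\delta_l^\top W>s$, so $D(\delta_l^\top W)$ is nonnegative, and on the event it is at least $s/\tau$. By \eqref{eq:symm}, $\tau\sum_lH(\theta_l,f_l)\ge s/2$. This contradicts the upper bound.

\emph{The list.} Greedily select points of $\mathcal K$ at pairwise distances greater than $r$, stopping if $m$ points have been selected. On our event fewer than $m$ are selected, so one of them is within $r\lesssim\rho\sqrt{1+\lambda/\log N}$ of $\beta$. Project them onto the ball of radius $b$, which does not increase their distances to $\beta$.
\end{proof}

\section{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, take the best of the zero vector and the estimators of Proposition~\ref{prop:upper}. For the lower bounds we combine \eqref{eq:clean} with one of three arguments.

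If $n\eta^2>c_1$, then $\Delta\asymp\rho$ and $\eta n\ge\sqrt{c_1d}\ge6\log(10d)$. Fact~\ref{fact:limit} supplies the remaining terms.

If $1/d\le n\eta^2\le c_1$, then $\eta\sqrt d\,\sigma\le\sigma\sqrt{d/n}$. Propositions~\ref{prop:corrupt} and~\ref{prop:erase} supply the remaining term.

If $n\eta^2<1/d$, then $\eta n\ge2$ forces $\eta<1/d$, so we are in case (b). Here $\eta d\sigma\le\sigma\sqrt{d/n}$, and \eqref{eq:clean} is enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
The lower bound follows from \eqref{eq:clean}, Fact~\ref{fact:limit} and Proposition~\ref{prop:iidlower}. The last is needed only when $n\eta^2\le c_1$, since otherwise $\Delta\lesssim\rho$.

For the upper bound, Proposition~\ref{prop:upper} and the zero vector suffice if $n\eta^2>1$ or $N=O(1)$. Otherwise split the rows into two halves, which changes $\lambda$ and $N$ only by constant factors. Apply Lemma~\ref{lem:list} to the first half. We get distinct vectors $\theta_1,\dots,\theta_m$ with $m\le(n/d)^{1/8}$. One of them, $\theta_*$, is within $r\lesssim\rho+\Delta/\sqrt{\log N}$ of $\beta$. If $m=1$ we are done.

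Because the adversary is i.i.d., this list is independent of the second half. On that half, form $\tilde G$ with $L=4$ and $\tau=20(\sigma+b)$. Let $v_{jl}=(\theta_l-\theta_j)/\|\theta_l-\theta_j\|$, and output the $\theta_j$ with the smallest score $\max_{l\ne j}\tilde G(\theta_j,v_{jl})$.

By Hoeffding's inequality, a union bound and \eqref{eq:perturb}, with probability at least $0.98$ all the values $\tilde G(\theta_j,v_{jl})$ are within
\[
\gamma\lesssim\sqrt{\log(2m)/n}+\eta\sqrt d\lesssim\eta\sqrt d
\]
of $G(\theta_j,v_{jl})$. Here we used $\log(2m)\le n/d$ and $\eta\ge1/d$. By Lemma~\ref{lem:population}, the score of $\theta_*$ is at most $\gamma+r/\tau$. Any other candidate can be written $\theta_j=\theta_*-uv$ with $\|v\|=1$ and $0<u\le2b\le\tau$. Its score is at least
\[
G(\beta-uv,v)-\frac r\tau-\gamma\ge\frac u{400\tau}-\frac r\tau-\gamma .
\]
The output is therefore within $800(r+\gamma\tau)$ of $\theta_*$. Its error is $O(r+\eta\sqrt d(\sigma+b))$ with probability at least $0.94$.
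\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Here $N=n/d\ge C_0\ge N_0$, so (a) is Lemma~\ref{lem:list}. By \eqref{eq:lambda} we have $\Delta\le b$, so (b) follows from Proposition~\ref{prop:corrupt} with $r=c_1\Delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Sufficiency follows by substituting the stated sample sizes into Theorems~\ref{thm:main} and~\ref{thm:iid}, with $N=n/d$.

For necessity, suppose $R(n)\le K\rho\le b/C$. First, $n>d/2$. Otherwise draw $\beta$ uniformly from the sphere of radius $b$. Its component in the kernel of the design matrix has norm at least $b/2$ with probability at least $0.99$. Negating that component preserves both the prior and the clean data, so $R(n)\gtrsim b$, a contradiction.

For (a), there is nothing more to prove if $n\eta^2>c_1$. Otherwise Propositions~\ref{prop:corrupt} and~\ref{prop:erase} apply, as they do not require $n\ge C_0d$. They give $\min(b,\Delta)\lesssim K\rho$. Hence $\lambda\lesssim K^2$ and $n\ge e^{-O(K^2)}\eta^{-2}$.

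For (b), $R(n)$ is nonincreasing in $n$, since rows can be discarded. After increasing $n$ by at most a constant factor, we may assume $n\ge C_0d$. Theorem~\ref{thm:iid} then gives
\[
K^2\gtrsim1+\frac{\lambda}{\log(e+n/d)}\ge\frac{\log(1/(d\eta^2))}{\log(e+n/d)},
\]
which rearranges to $n\gtrsim d\,(d\eta^2)^{-\Omega(1/K^2)}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Baraud} Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. \emph{Bernoulli} 8, 2002.
\bibitem{BV} G. Blanc and G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. \emph{STOC}, 2025.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{CHLLN} C. Canonne, S. B. Hopkins, J. Li, A. Liu and S. Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. \emph{FOCS}, 2023. arXiv:2307.10273.
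\bibitem{CKK} C. Caramanis, A. Kalavasis and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050, 2026.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{CGR} M. Chen, C. Gao and Z. Ren. A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.} 10, 2016.
\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.} 45, 2017.
\bibitem{DL} L. Devroye and G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DDKLP} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee and T. Pittas. Linear regression under missing or corrupted coordinates. arXiv:2509.19242, 2025.
\bibitem{DKP} I. Diakonikolas, D. M. Kane and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.
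\bibitem{Gao} C. Gao. Robust regression via multivariate regression depth. \emph{Bernoulli} 26, 2020.
\bibitem{Hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{Ingster} Yu. I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 1997.
\bibitem{LN} C.-H. Liu and G. Novikov. Robust sparse regression with non-isotropic designs. arXiv:2410.23937, 2024.
\bibitem{LPRT} Z. Liu, J. Park, T. Rekatsinas and C. Tzamos. On robust mean estimation under coordinate-level corruption. \emph{ICML}, 2021.
\bibitem{MVBWS} T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704, 2024.
\bibitem{RH} P. J. Rousseeuw and M. Hubert. Regression depth. \emph{J. Amer. Statist. Assoc.} 94, 1999.
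\bibitem{Rubin} D. B. Rubin. Inference and missing data. \emph{Biometrika} 63, 1976.
\bibitem{VPHK} K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix
\section{Omitted Details from Section~\ref{sec:intro}}

\subsection{Derivation of Fact~\ref{fact:limit}}\label{app:limit}

The result and the construction are due to \cite{DDKLP}. We include the argument because we need it for i.i.d.\ adversaries. It relies on \cite[Lemma 3.1]{DDKLP}: two standard Gaussian vectors, conditioned to have coordinate sums $t$ and $t'$, can be coupled so that the expected number of disagreeing coordinates is at most $1+|t-t'|$.

Take two disjoint blocks of $p$ covariates, and let $A,B$ be their sums divided by $\sqrt p$. Let $\alpha=b/2$, $s^2=\alpha^2+\sigma^2$ and $r=cR_\infty\le\alpha$ for a small constant $c$. Consider the models
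\[
y=rA+\alpha B+\xi\qquad\text{and}\qquad y=-rA'+\alpha B'+\xi'.
\]
Their regressors are $2r$ apart. The labels have the same law, so we use a common $y$.

Given $y$, the variables $A,A'$ are Gaussian with means $\pm ry/(s^2+r^2)$ and a common variance of at least $1/2$. Fact~\ref{fact:reflect} couples them so that $\Pr[A\ne A']+\E|A-A'|\lesssim r/s$.

Next, $B$ given $(y,A)$ and $B'$ given $(y,A')$ are Gaussian with variance $\sigma^2/s^2$. Their means differ by $\alpha r|A+A'|/s^2$. Fact~\ref{fact:reflect} couples them so that $\Pr[B\neq B']\lesssim\min(1,r/\sigma)$ and $\E|B-B'|\lesssim r/s$. If $\sigma=0$, they equal their conditional means and the same bounds hold.

Fill in a block identically in the two models when its two sums agree, and by the cited lemma otherwise. The expected number of disagreements is $O(\min(1,r/\sigma)+\sqrt d\,r/s)$. By \eqref{eq:limit}, this is at most $\eta p/2$ for $c$ small and $C_0$ large. After a common random permutation within each block, every coordinate disagrees with probability at most $\eta/2$.

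Erasing the disagreements, or overwriting them by $0$, defines i.i.d.\ adversaries under which the two models have the same observed law. No estimator then has error below $r$ with probability above $1/2$ in both. By a Chernoff bound, these adversaries exceed the adaptive budget with probability at most $de^{-\eta n/6}$. If $\eta n\ge6\log(10d)$, the corresponding bound for adaptive adversaries is therefore $0.6$. \qed

\subsection{Related Work}\label{app:related}

\paragraph{Comparison with \cite{DDKLP,LPRT}} The adaptive model, the limiting rate and the use of regressors with two blocks come from \cite{DDKLP}, which builds on the coupling method of \cite{LPRT}. Lemma~\ref{lem:absorb} borrows the idea, from the small-$\eta$ construction of \cite{DDKLP}, of letting the noise spare most rows. Theorem~\ref{thm:main} answers their question about sample complexity outside the window $c_0/d<\eta<C_0/d$. Theorem~\ref{thm:iid} also bears on their question about weaker deletion mechanisms. For $\eta\ge C_0/d$, independence across rows leaves the order of the limiting error unchanged but can make it much cheaper to reach.

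\paragraph{Sparse signals} The factor $\lambda$ has the form $\log(e+n/k^2)$ with $k=\eta n$. This logarithm is familiar from detecting a $k$-sparse shift of $n$ Gaussians and from estimating its sum \cite{Ingster,Baraud,CCT}. In robust estimation of a single mean it has no effect on the rate, because $\eta\sqrt\lambda\le\eta+n^{-1/2}$. It matters here because the sampling error scales with $\sigma$, while the damage done by altered covariates scales with $b$.

\paragraph{Adaptive and non-adaptive adversaries} Canonne et al.\ \cite{CHLLN} separated the sample complexities of adaptive and oblivious contamination for Gaussian mean testing. They observed that no such gap seems to arise for standard estimation problems, regression included, when whole samples are contaminated. Corollary~\ref{cor:samples} gives a gap for estimation under entrywise erasures. Blanc and Valiant \cite{BV} proved, for a broad class of contamination models, that the two kinds of adversary are equivalent up to polynomial factors in the sample size.

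\paragraph{Realizable contamination} In the model of \cite{MVBWS}, all but an $\eps$-fraction of the rows are masked independently of their values. Sample and computational lower bounds for it appear in \cite{VPHK,DKP}. The closest work is \cite{CKK}, which allows partially observed rows and proves superpolynomial sample lower bounds for accuracy below a constant multiple of $\eps$. Its regression bounds use either non-Gaussian covariates or an unknown covariance. In our setting the mask of every row may depend on its values, and the constraint is on columns.

\paragraph{Estimation tools} Thresholding individual entries of the design has been used in robust regression before, for example in \cite{LN}. Selecting from a list with independent data is also standard \cite{DL,CSV}. The additional step here is the bound on the list size in Lemma~\ref{lem:list}.

\subsection{Open Problems}

We do not know whether the rates of Theorems~\ref{thm:main} and~\ref{thm:iid} can be attained in polynomial time at every sample size. Our results also do not give matching finite-sample bounds in the window $c_0/d<\eta<C_0/d$, or for i.i.d.\ erasures with $\eta\le c_0/d$.

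\end{document}
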